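\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{indentfirst}
\hypersetup{hidelinks}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\an}{\operatorname{an}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\LL}{\mathcal{L}}
\title{Exact Limits of Covariate Selection\\ for the Linearly Modified Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The usual advice for estimating an average treatment effect is to adjust for outcome predictors and leave out instruments. Zhou and Jia (2021)\cite{ZJ} justified this advice for weighting and imputation estimators, and proposed a linearly modified (LM) weighting estimator. We determine how much of the advice holds for the LM estimator. Fix a causal graph with real-valued pre-treatment covariates, some of which may be hidden. Consider all laws compatible with it that meet moment and non-degeneracy conditions and have treatment probabilities in $[\epsilon,1-\epsilon]$. For any two valid adjustment sets, each used with its own known propensity score, the supremum of the ratio of asymptotic variances is exactly one of
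\[
1,\qquad \frac{(1+\kappa)^2}{4\kappa},\qquad \kappa,\qquad \infty,\qquad\text{where }\kappa=\frac{1}{4\epsilon(1-\epsilon)},
\]
and a polynomial-time graphical rule tells which. When the set of all observed covariates is valid, we find a minimax adjustment set and characterize when a uniformly best one exists. Without hidden variables, the optimal set of the non-parametric theory can lose an unbounded factor as soon as one of its members is adjacent to a covariate outside it. Polynomial corrections of any fixed degree suffer the same loss, and we obtain their exact ratios as well.
\end{abstract}

\section{Introduction}
\noindent Many sets of covariates may identify the same average treatment effect (ATE), and the choice among them affects precision. Hahn (2004)\cite{Hahn} and the simulations of Brookhart et al.\ (2006)\cite{Brookhart} support two rules: outcome predictors should be included, and instrumental variables should be left out. Zhou and Jia (2021)\cite{ZJ} proved versions of these rules for imputation and inverse probability weighting (IPW) estimators. They also introduced the linearly modified (LM) estimator, which subtracts from the IPW estimator the best linear combination of the weighted covariate imbalances. It requires known propensity scores but no correct model for the outcomes. They did not study covariate selection for this estimator, and they ended by asking for a general criterion that separates harmful instruments from other covariates.

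Graphical criteria are well developed for estimators whose models are correct. Henckel et al.\ (2022)\cite{HPM} treated least squares in causal linear models. They gave a sufficient condition for one adjustment set to dominate another and found an optimal set in graphs without hidden variables. Rotnitzky and Smucler (2020)\cite{RS} showed that both results hold for non-parametric estimators. Optimal sets with hidden variables were studied by Smucler et al.\ (2022)\cite{SSR} and, for an information-theoretic objective, by Runge (2021)\cite{Runge}. A recent preprint \cite{Uniform} gives a graphical characterization of uniformly optimal non-parametric adjustment, and Okubo (2026)\cite{Okubo} treats other estimands. These results do not cover the LM estimator. Its linear correction need not be correctly specified, so a covariate that is conditionally independent of the outcomes can still help by supplying a missing nonlinear term.

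We answer the question of Zhou and Jia for the LM estimator, in quantitative form. For every graph of real-valued pre-treatment covariates and every pair of valid adjustment sets, we compute the worst-case ratio of asymptotic variances under known propensity scores and strict overlap. Only four values occur (Theorem \ref{thm:main}). For polynomial corrections of any fixed degree at least two, only three occur (Theorem \ref{thm:poly}). We know of no earlier complete comparison of adjustment sets for an estimator with a possibly misspecified outcome adjustment.

The lower bounds show that the graph drawn by Zhou and Jia, in which the instruments are independent of all other covariates, marks the limit of the two rules. In a confounded graph, every uniform improvement of the LM estimator comes from dropping covariates that are independent of the remaining ones and the outcomes, and then adding covariates that leave the propensity score unchanged (Theorem \ref{thm:moves}). When all covariates are observed, a uniformly best set exists exactly when every parent of the treatment is either a parent of the outcome or is disconnected from the outcome once the treatment is deleted (Theorem \ref{thm:best}).

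Section 2 sets up the model and the graphical notions. Section 3 gives matching upper and lower bounds, and Section 4 applies them to the choice of an adjustment set. Section 5 contains examples and Section 6 a discussion. The longer proofs are in the Appendix.

\section{Preliminaries}

\subsection{Causal Graphs}
\noindent Let $D\in\{0,1\}$ be the treatment and $\Y=(Y^T,Y^C)$ the potential outcomes. We observe $Y=DY^T+(1-D)Y^C$, and the ATE is $\beta=\E Y^T-\E Y^C$. Let $G$ be a finite directed acyclic graph whose vertices are $D$, $\Y$ and some real-valued covariates, and in which $D$ and $\Y$ have no children. This is the usual causal diagram for pre-treatment covariates, with the arrow $D\to Y$ removed and $Y$ replaced by $\Y$. Hidden covariates are vertices that we do not use for adjustment.

For a set $E$ of vertices, $\an(E)$ is the set of its ancestors, including $E$ itself. The \emph{family} of a vertex $c$ consists of $c$ and its parents $\pa(c)$. The moral graph $G^m(E)$ has vertex set $\an(E)$, and two vertices are adjacent in it if both lie in the family of some $c\in\an(E)$. We write $E\perp_G F\mid Z$ if every path from $E$ to $F$ in $G^m(E\cup F\cup Z)$ meets $Z$. This relation is d-separation. It obeys the rules of decomposition, weak union and contraction, and it implies $E\perp F\mid Z$ under every law that is Markov with respect to $G$ (Lauritzen et al., 1990)\cite{Lauritzen}. A set $Z$ of covariates is \emph{valid} if $\Y\perp_G D\mid Z$.

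\subsection{Assumptions}
\noindent Fix $\epsilon\in(0,1/2)$ and an integer $q\ge1$, the degree of the correction. The LM estimator has $q=1$. Let $\mathcal{M}_q$ be the set of all laws satisfying the following.
\begin{assumption}
The law is Markov with respect to $G$.
\end{assumption}
\begin{assumption}
$\epsilon\le \PP(D=1\mid\pa(D))\le1-\epsilon$ almost surely.
\end{assumption}
\begin{assumption}
The vector formed by $Y^T$, $Y^C$ and the monomials of degree $1,\dots,q$ in the covariates has finite fourth moments and a nonsingular covariance matrix.
\end{assumption}
As in \cite{ZJ}, an estimator that adjusts for $Z$ is given the true propensity score $p_Z=\PP(D=1\mid Z)$. It lies in $[\epsilon,1-\epsilon]$, and for valid $Z$ it equals $\PP(D=1\mid Z,\Y)$.

\subsection{Notation}
\begin{itemize}
\item $\kappa=1/\{4\epsilon(1-\epsilon)\}$, $\lambda=(1+\kappa)^2/(4\kappa)$ and $\theta=1-2\epsilon$. Thus $1<\lambda<\kappa=1+\kappa\theta^2$.
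\item $R_T=Y^T-\E Y^T$, $R_C=Y^C-\E Y^C$ and $\Delta=R_T-R_C$.
\item $w_Z=1/\{p_Z(1-p_Z)\}\in[4,4\kappa]$ and $g_Z=(1-p_Z)R_T+p_ZR_C$.
\item $\LL_q(Z)$ is the space of mean-zero polynomials in $Z$ of total degree at most $q$.
\item A \emph{sign} is a random variable uniform on $\{-1,1\}$.
\end{itemize}
For a square-integrable $h$ we put
\begin{equation}\label{eq:Q}
Q(Z,h)=\E\left[\frac{(R_T-h)^2}{p_Z}+\frac{(R_C-h)^2}{1-p_Z}\right]=\E\Delta^2+\E[w_Z(g_Z-h)^2].
\end{equation}
The second expression follows from the identity
\[
\frac{a^2}{p}+\frac{b^2}{1-p}=(a-b)^2+\frac{\{(1-p)a+pb\}^2}{p(1-p)}.
\]

\subsection{Covariates}
\noindent Two vertices, or two sets of vertices, are \emph{linked} if they have a common ancestor. Sets that are not linked are d-separated by the empty set, hence independent. A \emph{chain} is a sequence of distinct vertices in which consecutive ones are linked.

Let $B$ be a set of covariates. Divide $B\cup\{\Y\}$ into classes, putting two vertices in the same class when a chain inside $B\cup\{\Y\}$ joins them. The covariates in the class of $\Y$ form the \emph{core} $B^\circ$, which may be empty. The other classes are the \emph{blocks} of $B$. Different classes have disjoint sets of ancestors.

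Two more notions describe what happens when $B$ is replaced by another set $A$.
\begin{enumerate}
\item $B$ \emph{screens} $A$ if every path from $D$ to $A$ in $G^m(A\cup\{D\})$ meets $B$, possibly at its last vertex. This always holds if $A\subseteq B$. If $B\subseteq A$, it means $A\setminus B\perp_G D\mid B$.
\item A block $J$ of $B$ is \emph{active} if $J\not\subseteq A$ and $\an(J)\cap\an(A)\cap\an(D)\neq\emptyset$.
\end{enumerate}
All these notions can be checked by graph search in polynomial time.

\section{Main Results}

\subsection{Previous Results}
\noindent Let $Z$ be valid. Given $n$ independent observations, let $\tilde\beta_{ipw}$ be the difference between the weighted means of $Y$ in the two arms, with normalized weights proportional to $1/p_Z$ and $1/(1-p_Z)$. Let $\tilde x_{ipw}$ be the same difference for the vector $Z$. The LM estimator is $\tilde\beta_{ipw}-\hat\alpha^\top\tilde x_{ipw}$, where $\hat\alpha$ estimates the coefficient of smallest asymptotic variance.

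By Theorem 2, Lemma 6 and Propositions 1 and 2 of \cite{ZJ}, a coefficient $\alpha$ gives asymptotic variance $Q(Z,\alpha^\top(Z-\E Z))$, and the LM estimator attains the minimum over $\alpha$. Using all monomials of degree $1,\dots,q$ in $\tilde x_{ipw}$ therefore gives asymptotic variance
\[
V_q(Z)=\min_{h\in\LL_q(Z)}Q(Z,h),
\]
which is positive by Assumption 3. For valid $A$ and $B$, we study
\[
\rho_q(A,B)=\sup_{\mathcal{M}_q}\frac{V_q(A)}{V_q(B)},
\]
the largest possible cost of using $A$ in place of $B$. Making all vertices independent shows that $\rho_q\ge1$. So $\rho_q(A,B)=1$ means that $A$ is never worse than $B$.

\subsection{Variance Reduction: Upper Bounds}
\noindent The first two lemmas extend the convexity argument used for Theorem 6 of \cite{ZJ}.
\begin{lemma}\label{lem:drop}
Let $B$ be valid and $S\subseteq B$. If $B\setminus S$ is not linked to $S\cup\{\Y\}$, then $S$ is valid and $V_q(S)\le V_q(B)$. In particular, this holds for $S=B^\circ$.
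\end{lemma}
\begin{proof}
We have $\Y\perp_G B\setminus S\mid S$, so $S$ is valid by contraction and decomposition. Since $B\setminus S$ is independent of $(S,\Y)$, we have $\E[p_B\mid S,\Y]=p_S$, and $\bar h=\E[h\mid S,\Y]$ lies in $\LL_q(S)$ for every $h\in\LL_q(B)$. The function $(x,p)\mapsto x^2/p$ is jointly convex for $p>0$. Jensen's inequality given $(S,\Y)$ yields $Q(S,\bar h)\le Q(B,h)$.
\end{proof}

\begin{lemma}\label{lem:screen}
Let $A,B$ be valid and $h\in\LL_q(A\cap B)$. Then $Q(A,h)\le\kappa Q(B,h)$. If $B$ screens $A$, then $Q(A,h)\le Q(B,h)$.
\end{lemma}
(Proved in the Appendix.)

\begin{lemma}\label{lem:graph}
Suppose that $B^\circ\subseteq A$, that $B$ screens $A$, and that no block of $B$ is active. Let $S$ be the union of $B^\circ$ and the blocks contained in $A$. Then $S$ screens $A$.
\end{lemma}
(Proved in the Appendix.)

When there is no confounding, even an active block has limited value.
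\begin{lemma}\label{lem:unconf}
Let $A,B$ be valid. Suppose that $B^\circ\subseteq A$, that $B$ screens $A$, and that $D$ is not linked to $\Y$.
\begin{enumerate}
\item[(i)] $V_1(A)\le\lambda V_1(B)$.
\item[(ii)] If $D$ is not linked to $B^\circ$, and either $q=1$ or $B^\circ=\emptyset$, then $V_q(A)\le V_q(B)$.
\end{enumerate}
\end{lemma}
(Proved in the Appendix.)

\subsection{Variance Inflation: Lower Bounds}
\noindent A covariate affects the estimator in two ways. The propensity score uses all the information it carries, while the correction uses only its first $q$ powers. We construct finitely supported laws in which these two roles are prescribed separately.
\begin{prop}\label{prop:lower}
Let $A,B$ be valid and $q\ge1$.
\begin{enumerate}
\item[(i)] If $B^\circ\not\subseteq A$, then $\rho_q(A,B)=\infty$.
\item[(ii)] If $B$ does not screen $A$, then $\rho_q(A,B)\ge\kappa$.
\end{enumerate}
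Suppose next that $B^\circ\subseteq A$ and that some block of $B$ is active.
\begin{enumerate}
\item[(iii)] If $D$ is linked to $\Y$, or if $q\ge2$ and $B^\circ\ne\emptyset$, then $\rho_q(A,B)\ge\kappa$.
\item[(iv)] If $D$ is linked to $B^\circ$, then $\rho_q(A,B)\ge\lambda$.
\end{enumerate}
\end{prop}
(Proved in the Appendix.)

\subsection{The Exact Ratio}
\noindent The upper and lower bounds agree in every graph.
\begin{theorem}\label{thm:main}
Under Assumptions 1--3 with known propensity scores, let $A$ and $B$ be valid. For the LM estimator, $\rho_1(A,B)$ is given by the first line of the table that applies.
\begin{center}
\begin{tabular}{|c|l|c|}
\hline
 & Condition & $\rho_1(A,B)$\\ \hline
(a) & $B^\circ\not\subseteq A$ & $\infty$\\
(b) & $B$ does not screen $A$ & $\kappa$\\
(c) & no block of $B$ is active & $1$\\
(d) & $D$ is linked to $\Y$ & $\kappa$\\
(e) & $D$ is linked to $B^\circ$ & $(1+\kappa)^2/(4\kappa)$\\
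(f) & none of the above & $1$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

\begin{theorem}\label{thm:poly}
In the same setting, let $q\ge2$. Lines (a)--(c) also give $\rho_q(A,B)$. If none of them applies, then $\rho_q(A,B)=\kappa$ when $B^\circ\neq\emptyset$, and $\rho_q(A,B)=1$ when $B^\circ=\emptyset$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:poly}]
Proposition \ref{prop:lower} and $\rho_q\ge1$ give all the lower bounds. If $B^\circ\subseteq A$, then Lemma \ref{lem:screen} for the pair $(A,B^\circ)$, followed by Lemma \ref{lem:drop}, gives
\[
V_q(A)\le\kappa V_q(B^\circ)\le\kappa V_q(B).
\]
This settles every entry equal to $\kappa$. In case (c), the set $S\subseteq A$ of Lemma \ref{lem:graph} screens $A$ and satisfies the hypothesis of Lemma \ref{lem:drop}. Hence $V_q(A)\le V_q(S)\le V_q(B)$ by Lemmas \ref{lem:screen} and \ref{lem:drop}. Cases (e) and (f) follow from Lemma \ref{lem:unconf}. Finally, if $B^\circ=\emptyset$, the empty set is valid by Lemma \ref{lem:drop}. Then $D$ is not linked to $\Y$, and Lemma \ref{lem:unconf}(ii) gives the last case of Theorem \ref{thm:poly}.
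\end{proof}

\section{The Core and Its Properties}

\subsection{Which Covariates Are Harmful}
\noindent Let $Z$ and $W$ be disjoint, with $Z$ and $Z\cup W$ valid. For $A=Z\cup W$ and $B=Z$, either line (b) or line (c) applies. Thus, for every $q\ge1$,
\begin{equation}\label{eq:add}
\rho_q(Z\cup W,Z)=\begin{cases}1&\text{if }W\perp_G D\mid Z,\\ \kappa&\text{otherwise.}\end{cases}
\end{equation}
Adding covariates therefore has a bounded cost. The next theorem gives the cost of leaving them out, and so identifies the covariates that can never help.

\begin{theorem}\label{thm:moves}
Let $q\ge1$, and suppose that the graph is confounded, that is, $D$ is linked to $\Y$.
\begin{enumerate}
\item[(i)] For valid $A,B$, we have $\rho_q(A,B)=1$ if and only if there is a set $U\subseteq A\cap B$ such that $B\setminus U$ is not linked to $U\cup\{\Y\}$ and $A\setminus U\perp_G D\mid U$.
\item[(ii)] For $Z,W$ as above, consider chains inside $Z\cup W\cup\{\Y\}$. If a chain joins $W$ to $\Y$, then $\rho_q(Z,Z\cup W)=\infty$. If not, but a chain joins $W$ to a member of $Z$ that is linked to $D$, then $\rho_q(Z,Z\cup W)=\kappa$. Otherwise $\rho_q(Z,Z\cup W)=1$.
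\end{enumerate}
\end{theorem}
\begin{proof}
The empty set is not valid, so by Lemma \ref{lem:drop} every valid set has a nonempty core. Hence the value $1$ occurs only in case (c), and the only other values are $\kappa$ and $\infty$.

(i) In case (c), take for $U$ the set $S$ of Lemma \ref{lem:graph}. Conversely, given $U$, Lemmas \ref{lem:drop} and \ref{lem:screen} yield $V_q(A)\le V_q(U)\le V_q(B)$.

(ii) Put $A=Z$ and $B=Z\cup W$. Then $B$ screens $A$, and line (a) applies exactly when $W$ meets $B^\circ$. For a block $J$ we have $\an(J)\cap\an(Z)=\an(J\cap Z)$. So $J$ is active exactly when it meets $W$ and contains a member of $Z$ linked to $D$.
\end{proof}

\subsection{The Best Adjustment Set}
\noindent Let $X$ be the set of observed covariates and assume, as in \cite{ZJ}, that $X$ is valid. Define the \emph{regret} of a valid $A\subseteq X$ by
\[
r_q(A)=\sup_{\mathcal{M}_q}\frac{V_q(A)}{\min_BV_q(B)}=\max_B\rho_q(A,B),
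\]
where $B$ ranges over the valid subsets of $X$. A set is uniformly best if its regret is $1$.

Let $U$ be the set of covariates that belong to every valid subset of $X$. By Lemma \ref{lem:drop}, $U\subseteq X^\circ$. Put $C=X^\circ\setminus U$ and $I=X\setminus X^\circ$. This extends the division $X=(I,U,C)$ of \cite{ZJ} to an arbitrary graph.

\begin{theorem}\label{thm:best}
Let $X$ be valid and $q\ge1$.
\begin{enumerate}
\item[(i)] A valid $A\subseteq X$ has infinite regret unless $A\supseteq X^\circ$. If $A\supseteq X^\circ$, then $r_q(A)\le\kappa$ and $V_q(X^\circ)\le V_q(A)$ under every law in $\mathcal{M}_q$. Hence $X^\circ$ minimizes the regret.
\item[(ii)] If $C\perp_G D\mid U$, then $X^\circ$ is uniformly best. Otherwise the minimax regret is exactly $\kappa$.
\item[(iii)] Suppose that all covariates are observed. Then $X^\circ$ consists of the covariates connected to $\Y$, ignoring directions, after $D$ is deleted from $G$. A uniformly best set exists if and only if $\pa(D)\cap X^\circ\subseteq\pa(\Y)$.
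\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $X^\circ\not\subseteq A$, then $\rho_q(A,X)=\infty$. Otherwise $B^\circ\subseteq X^\circ\subseteq A$ for every $B\subseteq X$, so $r_q(A)\le\kappa$. Lemma \ref{lem:drop} gives $V_q(X^\circ)\le V_q(A)$.

(ii) By Lemma \ref{lem:drop}, if $B\subseteq X$ is valid, then $B\cap X^\circ$ is valid and no worse than $B$. So both in $r_q(X^\circ)$ and in the definition of $U$ we may restrict attention to valid sets $S\subseteq X^\circ$. By \eqref{eq:add}, $r_q(X^\circ)=1$ if all of them satisfy $X^\circ\setminus S\perp_G D\mid S$, and $r_q(X^\circ)=\kappa$ otherwise.

If $C\perp_G D\mid U$, all of them do, by weak union. Conversely, suppose that all of them do, and take a path from $D$ to $X^\circ$ in $G^m(X^\circ\cup\{D\})$. Its first vertex in $X^\circ$ must lie in every such $S$, hence in $U$. Thus $C\perp_G D\mid U$.

(iii) Adjacent vertices are linked, and linked vertices other than $D$ are connected without passing through $D$. This identifies $X^\circ$. The set $\pa(\Y)\subseteq X^\circ$ is valid. If $r_q(X^\circ)=1$, it separates $D$ from the rest of $X^\circ$ by \eqref{eq:add}, so it contains $\pa(D)\cap X^\circ$.

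Conversely, suppose that $\pa(D)\cap X^\circ\subseteq\pa(\Y)$. A common parent of $D$ and $\Y$ lies in every valid set, so $\pa(D)\cap X^\circ\subseteq U$. A path from $D$ in $G^m(X^\circ\cup\{D\})$ can enter $X^\circ$ only through the family of $D$, hence at a vertex of $U$. So $C\perp_G D\mid U$.
\end{proof}

\begin{remark}
When all covariates are observed, the optimal set of \cite{HPM,RS} is $\pa(\Y)$. By Theorem \ref{thm:best}, its regret is infinite, for every $q$, as soon as one of its members is adjacent to a covariate outside it. The set of all covariates always has regret at most $\kappa$.
\end{remark}

\section{Examples}

\subsection{Basic Settings}
\noindent Let $G_0$ be the graph of \cite{ZJ}, with arrows $I\to D$, $U\to D$, $U\to\Y$ and $C\to\Y$. Small changes to it produce all four values in Theorem \ref{thm:main}. For $\epsilon=0.1$ we have $\lambda\approx1.28$ and $\kappa\approx2.78$.
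\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Graph & $A$ & $B$ & Line & $\rho_1(A,B)$\\ \hline
$G_0$ & $U,C$ & $I,U$ & (c) & $1$\\
$G_0$ & $I,U$ & $U$ & (b) & $\kappa$\\
$G_1$: add $U\to I$ to $G_0$ & $U$ & $I,U$ & (a) & $\infty$\\
$G_2$: add $I\to W$ to $G_0$ & $I,U$ & $I,U,W$ & (d) & $\kappa$\\
$G_2$ with $U\to M\leftarrow C$ in place of $U\to\Y$ & $I,U,M$ & $I,U,M,W$ & (e) & $\lambda$\\ \hline
\end{tabular}

\medskip
Table 1. The worst-case cost of using $A$ in place of $B$.
\end{center}

\subsection{Explicit Laws}
\noindent In the following laws $q=1$, $C$ is an independent sign, and the outcomes have no noise. Adding independent Gaussian noise of variance $\sigma^2$ to each potential outcome restores Assumption 3 and raises each variance by at most $4\kappa\sigma^2$.

\emph{A dependent instrument.} In $G_1$, let $U$ be uniform on $\{-1,0,1\}$ and $Y^T=Y^C=U^2$. Let $I=U^2+\delta\eta$, where $\eta$ is an independent sign and $0<\delta<1/2$, and let the treatment probability be $(1+\theta\eta)/2$. Then $I$ satisfies the conditional exclusion restriction used in Theorems 5 and 6 of \cite{ZJ}. Yet $V_1(U)=8/9$, while $h=I-\E I$ gives $V_1(I,U)\le4\kappa\delta^2$.

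\emph{A child of an independent instrument.} Let $\chi(t)=1$ for $|t|=1$ and $\chi(t)=-1$ for $|t|=2$. In $G_2$, let $I$ be uniform on $\{\pm1,\pm2\}$, let $W=\chi(I)$, and let $U$ be a sign. Take $Y^T=U=-Y^C$ and treatment probability $(1+\theta UW)/2$. For both $Z=(I,U)$ and $Z=(I,U,W)$ we have $w_Z=4\kappa$ and $g_Z=-\theta W$. Since $W$ is uncorrelated with $I$ and $U$, we get $V_1(I,U)=4\kappa$ and $V_1(I,U,W)=4$. The full factor $\kappa$ is lost although the outcomes are linear.

\emph{Separate slopes.} One may try to improve the LM estimator by using augmented IPW with an affine function for each arm, $m_T$ and $m_C$, chosen to minimize the asymptotic variance, in the spirit of Tan (2006)\cite{Tan} and Cao et al.\ (2009)\cite{Cao}. After absorbing the outcome means into the intercepts, its influence function is $\Delta+(D-p_Z)w_Z(g_Z-h)$ with $h=(1-p_Z)m_T+p_Zm_C$, and its variance is $Q(Z,h)$. For this estimator even Lemma \ref{lem:drop} fails.

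\begin{prop}
For the variance-minimizing estimator with separate slopes, the ratio of the variance using $U$ to the variance using $(I,U)$ is unbounded over $\mathcal{M}_1$ in the graph $G_0$.
\end{prop}
\begin{proof}
Let $U$ be uniform on $\{\pm1,\pm2\}$ and let $I$ be an independent sign. Take $Y^T=Y^C=\chi(U)$ and treatment probability $(1+\theta I\chi(U))/2$. Without $I$, the propensity score is $1/2$, so $h$ is affine in $U$ and orthogonal to $\chi(U)$. The minimal variance is $4$. With $I$, the choice $m_C=-m_T=I/\theta$ gives $h=\chi(U)$ and variance $0$. Now add outcome noise and let $\sigma\to0$.
\end{proof}

\section{Discussion}
\noindent For the LM estimator, the two possible mistakes in covariate selection have very different worst-case costs. Among valid sets, including too many covariates costs at most the factor $\kappa$. Omitting a member of the core can cost any factor, even if that covariate is an instrument or is conditionally independent of both treatment and outcomes. Lemma \ref{lem:drop} shows that the LM estimator does obey the instrument rule in the graph of Zhou and Jia, and the last example shows that this property is lost when separate slopes are optimized.

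Our results concern asymptotic variances, with a fixed graph and known propensity scores. They are worst-case statements over real-valued covariates with otherwise unrestricted laws, and further knowledge can justify further deletions. For instance, when $q=1$ the convexity argument of Lemma \ref{lem:drop} needs only that $B\setminus S\perp\Y\mid S$ and that $\E[B\setminus S\mid S]$ is affine. The latter holds for Gaussian covariates. We have not determined the exact ratios for estimated propensity scores, for covariates restricted to be binary, or for the estimator with separate slopes.

\section{Appendix}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
Put $F=(R_T-h)^2$, a function of $(A\cap B,\Y)$. We bound the treated term of $Q$; the control term is symmetric. Since $1/(4\kappa)\le p(1-p)\le1/4$ on $[\epsilon,1-\epsilon]$ and both sets are valid,
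\[
\E[F/p_A]\le4\kappa\,\E[F(1-p_A)]=4\kappa\,\E[F(1-D)]=4\kappa\,\E[F(1-p_B)]\le\kappa\,\E[F/p_B].
\]

Now suppose that $B$ screens $A$. Let $H=G^m(A\cup\{D\})$ and $H'=G^m(A\cup\{D,\Y\})$. We claim that every path in $H'$ from $D$ to $A\cup\{\Y\}$ meets $B$. Suppose that one does not, and stop it at its first vertex in $A\cup\{\Y\}$. This vertex lies in $A$, because $A$ is valid. Since $B$ screens $A$, the path has an edge $uv$, with $u$ before $v$, that is not an edge of $H$. So $u$ belongs to the family of some $c\in\an(\Y)\setminus\an(A\cup\{D\})$. A directed path from $c$ to $\Y$ avoids $A$. Walking from $D$ to $u$, then to $c$, then to $\Y$, we avoid $A$ altogether. This contradicts the validity of $A$ and proves the claim.

Put $B'=B\cap\an(A\cup\{D,\Y\})$, which contains $A\cap B$. The claim gives $\PP(D=1\mid A,B',\Y)=p_{B'}$. Together with the validity of $A$ and $B$, this yields
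\[
p_A=\E[p_{B'}\mid A,\Y],\qquad p_{B'}=\PP(D=1\mid B',\Y)=\E[p_B\mid B',\Y].
\]
Two applications of Jensen's inequality give $\E[F/p_A]\le\E[F/p_{B'}]\le\E[F/p_B]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graph}]
Let $N=B\setminus S$ and $H=G^m(A\cup\{D\})$. Then $S\subseteq A$ and $\an(N)\cap\an(S)=\emptyset$. Put $T=\an(N)\cap\an(D)$. Since no block is active, $T\cap\an(A)=\emptyset$. Let $R$ be the set of vertices outside $\an(N)$ that are joined to $D$ in $H$ by a path avoiding $B$. Then $D\in R$, and $R\cap A=\emptyset$ because $B$ screens $A$.

We show that if $u\in R\cup T$ and $v\notin S$ are adjacent in $H$, then $v\in R\cup T$. It follows that a path from $D$ avoiding $S$ stays in $R\cup T$ and never reaches $A$. Choose $c\in\an(A\cup\{D\})$ whose family contains $u$ and $v$.

\emph{Case $u\in R$.} If $v\notin\an(N)$, then $v\notin B$, so $v\in R$. Suppose that $v\in\an(N)$. Then $c\notin\an(S)$, since otherwise $v\in\an(S)$. Also $c\notin\an(N)$, since otherwise $u\in\an(N)$. So no directed path starting at $c$ meets $B$. If $c$ were in $\an(A)$, we could walk from $D$ through $u$ and $c$ to $A$ while avoiding $B$, which is impossible. Hence $c\in\an(D)$ and $v\in T$.

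\emph{Case $u\in T$.} Here $c\notin\an(A)$, since $u\notin\an(A)$. So $c\in\an(D)$, and there is a directed path from $v$ through $c$ to $D$. If $v\in\an(N)$, then $v\in T$. Otherwise this path avoids $N$. It also avoids $S$, because $v\notin S$ and $c\notin\an(S)$. Hence $v\in R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unconf}]
Let $N=B\setminus B^\circ$, $p=p_B$ and $w=w_B$. In both parts $q=1$ or $B^\circ=\emptyset$. So the minimizer in $V_q(B)$ can be written as $h+f$, with $h\in\LL_q(B^\circ)$ and $f\in\LL_q(N)$. Put $g=g_B-h=(R_T-h)-p\Delta$. Lemma \ref{lem:screen} and \eqref{eq:Q} give
\begin{equation}\label{eq:two}
V_q(A)\le Q(B,h)=\E\Delta^2+\E[wg^2],\qquad V_q(B)=\E\Delta^2+\E[w(g-f)^2].
\end{equation}

(i) The set $N$ is independent of $(B^\circ,\Y)$, and $\Y$ is independent of $(D,N)$. Using also the validity of $B$,
\[
\E[gf]=\E[(R_T-h)f]-\E[D\Delta f]=0.
\]
What follows is the usual proof of Wielandt's inequality \cite{HJ}. Put $a=8\kappa/(\kappa+1)$ and $\tau=(\kappa-1)/(\kappa+1)$. For $w\in[4,4\kappa]$ we have $|w-a|\le\tau w$. Therefore
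\[
|\E[wgf]|=|\E[(w-a)gf]|\le\tau\sqrt{\E[wg^2]\,\E[wf^2]}.
\]
It follows that $\E[w(g-f)^2]\ge(1-\tau^2)\E[wg^2]$. Since $1-\tau^2=1/\lambda$, \eqref{eq:two} gives the result.

(ii) Now $(B^\circ,\Y)$ is independent of $(D,N)$, so $p$ is a function of $N$. Hence
\[
\E[wgf]=\E[R_T-h]\,\E\Big[\frac fp\Big]+\E[R_C-h]\,\E\Big[\frac f{1-p}\Big]=0,
\]
and \eqref{eq:two} gives $V_q(A)\le V_q(B)$.
\end{proof}

\subsection{Proofs of the Lower Bounds}
\noindent We use three classical devices: equally spaced angles to match moments, additive secret sharing, and the relaying of a key by one-time pads \cite{Shannon}. Building a law along a connecting path is also familiar from proofs that d-separation is complete \cite{Meek}.

A \emph{scheme} on $G$ consists of the following.
\begin{itemize}
\item Each covariate $v$ has a finitely valued \emph{state} $M_v$, which is a function of the states of its parents and of independent randomness generated at $v$.
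\item Each covariate $v$ has a real \emph{display} $x_v$, which is a function of $M_v$.
\item The outcomes are finitely valued functions of the states of $\pa(\Y)$ and of independent randomness.
\item The treatment is drawn with a probability $\pi\in[\epsilon,1-\epsilon]$ that is a function of the states of $\pa(D)$.
\end{itemize}
For a scheme, define $V_q^*(Z)$ in the same way as $V_q(Z)$, but with $p_Z$ conditional on the states of $Z$ and with $\LL_q(Z)$ formed from the displays of $Z$.

\begin{lemma}\label{lem:scheme}
For every scheme there are finitely supported laws $P_\delta\in\mathcal{M}_q$ under which $V_q(Z)\to V_q^*(Z)$ as $\delta\downarrow0$, for every valid $Z$.
\end{lemma}
\begin{proof}
In this proof only, $\pi$ denotes the usual constant. Assign distinct angles $\phi_v(m)\in(0,\pi)$ to the possible states $m$ of $v$. Let the $J_v$ be uniform on $\{0,\dots,q\}$, independent of each other and of the scheme. Give the covariate $v$ the value
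\[
X_v=x_v+\delta\eta_v,\qquad \eta_v=\cos\frac{\phi_v(M_v)+2\pi J_v}{q+1}.
\]
Add $\delta$ times an independent sign to each potential outcome.

Given $M_v$, the variable $\eta_v$ is uniform on the $q+1$ distinct solutions of $T_{q+1}(\eta)=\cos\phi_v(M_v)$, where $T_{q+1}$ is the Chebyshev polynomial. Different states give disjoint sets of solutions. Hence, for small $\delta$, $X_v$ determines $M_v$. Each vertex is then a function of its parents and of independent randomness, so Assumptions 1 and 2 hold. The $J_v$ are independent of the scheme, so $p_Z$ is the same as in the scheme. Given the scheme, the covariates and outcomes are independent, with $q+1$ support points for each covariate and two for each outcome. This gives Assumption 3.

Averaging over $J_v$ removes the frequencies $1,\dots,q$ from a trigonometric polynomial. So the first $q$ conditional moments of $\eta_v$ do not depend on the state. Consequently, if $h$ is a mean-zero polynomial of degree at most $q$ in $(X_v)_{v\in Z}$, its conditional expectation given the scheme is such a polynomial in $(x_v)_{v\in Z}$. Jensen's inequality gives $V_q(Z)\ge V_q^*(Z)$. Conversely, evaluate a polynomial attaining $V_q^*(Z)$ at $(X_v)_{v\in Z}$ and center it. All variables are bounded, so $\limsup_{\delta\downarrow0}V_q(Z)\le V_q^*(Z)$.
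\end{proof}

\emph{Sharing a sign along a chain.} Let $v_0,\dots,v_m$ be a chain of covariates, with $m\ge0$, and let $f$ be a sign generated at an ancestor of $v_0$. For $1\le i\le m$, generate an independent $\xi_i$, uniform on $\{1,\dots,L\}$, at a common ancestor of $v_{i-1}$ and $v_i$. Each variable is stored in the state of the vertex that generates it and in those of all covariates descending from that vertex. With $\xi_0=f$, set
\[
x_{v_i}=\xi_i-\xi_{i+1}\quad(0\le i<m),\qquad x_{v_m}=\xi_m.
\]
This construction has two properties.
\begin{enumerate}
\item[(S1)] The displays sum to $f$.
\item[(S2)] With probability $(1-2/L)^m$, the conditional law of $f$ given all displays except the last is uniform on $\{-1,1\}$.
\end{enumerate}
For (S2), note that these displays are equivalent to $(f-\xi_1,\dots,f-\xi_m)$. The two values of $f$ have the same likelihood exactly when all coordinates lie in $\{1-L,\dots,-2\}$. We also allow $v_m=\Y$, in which case both potential outcomes are set equal to $\xi_m$.

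\begin{proof}[Proof of Proposition \ref{prop:lower}]
By Lemma \ref{lem:scheme}, it suffices to construct schemes. Displays that are not specified are zero. Except in (ii), every generated variable is stored at its origin and at all covariates descending from it. We use the second form of \eqref{eq:Q}, and $o(1)$ refers to $L\to\infty$.

(i) There is a chain $v_0,\dots,v_m$ in $B^\circ$ with $v_0$ linked to $\Y$ and $v_m\notin A$. Generate a sign $f$ at a common ancestor of $v_0$ and $\Y$, and share it along the chain. Take $Y^T=Y^C=f$ and $\pi=1/2$. By (S1), $V_q^*(B)=0$. The displays of $A$ do not include $x_{v_m}$, so (S2) gives $V_q^*(A)\ge4(1-2/L)^m$. Fix $L\ge3$ and apply Lemma \ref{lem:scheme}.

(ii) Take a path $D,v_1,\dots,v_m$ in $G^m(A\cup\{D\})$ that avoids $B$ and ends in $A$. Since $D$ has no children, $v_1\in\pa(D)$. Generate an independent sign $\xi_i$ at each $v_i$, and store it only there. For $1\le i<m$, choose $c_i\in\an(A\cup\{D\})$ whose family contains $v_i$ and $v_{i+1}$. The product $b_i=\xi_i\xi_{i+1}$ can be computed at $c_i$. If $c_i\in\an(A)$, store it along a directed path from $c_i$ to $A$. Otherwise pass it along a directed path to $D$, with no storage needed if $c_i=D$. Since $\prod_ib_i=\xi_1\xi_m$, we may define
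\[
f=\xi_1\prod_{i:\,c_i\notin\an(A)}b_i=\xi_m\prod_{i:\,c_i\in\an(A)}b_i.
\]
The first expression is a function of the states of $\pa(D)$, so we can take $\pi=(1+\theta f)/2$. The second is a function of the states of $A$, so $p_A=\pi$ and $w_A=4\kappa$.

The states of $B$ contain only products $b_i$, and $\xi_1$ is independent of $(b_1,\dots,b_{m-1})$. So $p_B=1/2$. Let $Y^T=Y^C$ be a further independent sign. Then $V_q^*(A)=4\kappa$ and $V_q^*(B)=4$.

For (iii) and (iv), let $J$ be an active block. Generate a sign $f$ at a vertex of $\an(J)\cap\an(A)\cap\an(D)$. Share it along a chain in $J$ that starts at a descendant of this vertex and ends outside $A$. Then $f$ is a function of the states of $A$, of those of $B$, and of those of $\pa(D)$. Moreover $f\in\LL_1(B)$ by (S1), and the last display of the chain is not available to $A$.

(iii) Suppose first that $D$ is linked to $\Y$. Generate another sign $s$ at a common ancestor $c$ of $D$ and $\Y$. Every valid set contains $c$ or a descendant of $c$, since it must meet the walk formed by directed paths from $c$ to $D$ and to $\Y$. So $s$ is also a function of the states of $A$ and of those of $B$. Take $Y^T=s=-Y^C$ and $\pi=(1+\theta sf)/2$. For $Z=A$ and $Z=B$,
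\[
p_Z=\pi,\qquad w_Z=4\kappa,\qquad g_Z=-\theta f,\qquad \E\Delta^2=4.
\]
Thus $V_q^*(B)=4$, whereas (S2) gives $V_q^*(A)\ge4+4\kappa\theta^2-o(1)=4\kappa-o(1)$.

Suppose instead that $q\ge2$ and $B^\circ\neq\emptyset$. Choose $k\in B^\circ$ linked to $\Y$, generate $s$ at a common ancestor of $k$ and $\Y$, and set $x_k=s$. Take $Y^T=s=-Y^C$ and $\pi=(1+\theta f)/2$. The same formulas hold, except that $g_Z=-\theta sf$. This lies in $\LL_2(B)$, so again $V_q^*(B)=4$. Since $s$ is independent of $f$ and of the displays in $J$, (S2) again gives $V_q^*(A)\ge4\kappa-o(1)$.

(iv) Choose $k\in B^\circ$ linked to $D$, and generate a sign $s$ at a common ancestor of $k$ and $D$. Share $s$ along a chain in $B^\circ\cup\{\Y\}$ from $k$ to $\Y$, using new independent variables. This chain is disjoint from $J$. By (S1), $R_T=R_C=s-h_0$ for some $h_0\in\LL_1(B^\circ)$. Take $\pi=1/2$ if $sf=1$, and $\pi=\epsilon$ if $sf=-1$.

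Since $B^\circ\subseteq A\cap B$, we have $p_A=p_B=\pi$, and $h_0$ can be absorbed into the correction for either set. Thus, for $Z=A$ and $Z=B$,
\[
V_q^*(Z)=\min_{h\in\LL_q(Z)}\E[w(s-h)^2],\qquad w=\begin{cases}4&\text{if }sf=1,\\4\kappa&\text{if }sf=-1.\end{cases}
\]
Here $\E w=2(1+\kappa)$, $\E[ws]=0$ and $\E[wsf]=2(1-\kappa)$. Taking for $h$ the best multiple of $f$ gives
\[
V_q^*(B)\le2(1+\kappa)-\frac{2(1-\kappa)^2}{1+\kappa}=\frac{8\kappa}{1+\kappa}.
\]
For $A$, condition on the displays of both chains except the last of each. Every $h\in\LL_q(A)$ is then constant. By (S2) and the independence of the two constructions, $(s,f)$ is conditionally uniform on $\{-1,1\}^2$ with probability $1-o(1)$. On that event the conditional expectation of $w(s-h)^2$ is $(1+h^2)\E w\ge2(1+\kappa)$. Hence $V_q^*(A)\ge2(1+\kappa)-o(1)$, and so $\rho_q(A,B)\ge(1+\kappa)^2/(4\kappa)$.
\end{proof}

\begin{thebibliography}{99}
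\bibitem{Brookhart} M. A. Brookhart, S. Schneeweiss, K. J. Rothman, R. J. Glynn, J. Avorn and T. St\"urmer. Variable selection for propensity score models. \emph{American Journal of Epidemiology}, 163:1149--1156, 2006.
\bibitem{Cao} W. Cao, A. A. Tsiatis and M. Davidian. Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. \emph{Biometrika}, 96:723--734, 2009.
\bibitem{Hahn} J. Hahn. Functional restriction and efficiency in causal inference. \emph{Review of Economics and Statistics}, 86:73--76, 2004.
\bibitem{HPM} L. Henckel, E. Perkovi\'c and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. \emph{Journal of the Royal Statistical Society, Series B}, 84:579--599, 2022.
\bibitem{HJ} R. A. Horn and C. R. Johnson. \emph{Matrix Analysis}, second edition, Section 7.4. Cambridge University Press, 2013.
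\bibitem{Lauritzen} S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer. Independence properties of directed Markov fields. \emph{Networks}, 20:491--505, 1990.
\bibitem{Meek} C. Meek. Strong completeness and faithfulness in Bayesian networks. In \emph{Uncertainty in Artificial Intelligence}, 1995.
\bibitem{Okubo} S. Okubo. Optimal covariate adjustment beyond the average treatment effect: treated-population and overlap-weighted estimands. arXiv:2609.11222, 2026.
\bibitem{RS} A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1912.00306.
\bibitem{Runge} J. Runge. Necessary and sufficient graphical conditions for optimal adjustment sets in causal graphical models with hidden variables. In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2102.10324.
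\bibitem{Shannon} C. E. Shannon. Communication theory of secrecy systems. \emph{Bell System Technical Journal}, 28:656--715, 1949.
\bibitem{SSR} E. Smucler, F. Sapienza and A. Rotnitzky. Efficient adjustment sets in causal graphical models with hidden variables. \emph{Biometrika}, 109:49--65, 2022.
\bibitem{Tan} Z. Tan. A distributional approach for causal inference using propensity scores. \emph{Journal of the American Statistical Association}, 101:1619--1637, 2006.
\bibitem{Uniform} Uniformly optimal nonparametric adjustment: a complete graphical characterization. arXiv:2612.33308, 2026.
\bibitem{ZJ} K. Zhou and J. Jia. Variance reduction for causal inference. arXiv:2109.05150, 2021.
\end{thebibliography}

\end{document}
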